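# Replacing One Subject: A Birthday Law for Iterative Screening on High-Dimensional Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative vertex screening estimates a signal subgraph from $m$ labelled graphs on $n$ vertices by repeatedly discarding the vertices whose rows have the smallest distance correlation with the label. We show that, in high dimension, the non-signal part of its output is nearly as irreproducible as that of any procedure can be. The setting is a two-class Erdős–Rényi model with constant edge probability outside a signal subgraph of at most $\sqrt n$ vertices, roughly balanced classes, a fixed discard fraction, and $m$ between a constant and $n^{1/1000}$. Replace one subject by a new subject of the same class, and screen both samples down to $d$ vertices, where $d\ge n^{1/3}$ and $d$ exceeds the signal size by a polylogarithmic factor. The expected number of noise vertices common to the two outputs is $d^2/n$ up to polylogarithmic factors, as for two independent random sets. Common noise vertices disappear at $d\approx\sqrt n$. In contrast, one-step screening to at most $n/4$ vertices reproduces almost all of its output once $m\gg\log^2n$.

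**Keywords:** iterative screening, distance correlation, reproducibility, noise sensitivity

## 1. Introduction

Brain imaging studies often seek a small set of regions whose connections predict a phenotype. Shen, Wang, Badea, Priebe and Vogelstein [1] find such a set by iterating distance correlation screening [2, 3, 4] on shrinking induced subgraphs. Their screening guarantee is that the output contains the signal vertices as the sample size grows. Their applications go further: the selected regions are interpreted, and the method is evaluated by leaving out one subject at a time. It is therefore natural to ask whether the guarantee can be strengthened to say that nearly identical samples give similar outputs.

The reproducibility of selected features has a long literature. It includes overlap calculations for marginal rankings from independent cohorts [5], empirical comparisons [6], stable versions of top-$k$ selection [7], and limits on the stability of selectors with prescribed error and power [8]. Iterated thresholding is known to amplify perturbations in sign networks with an independent Gaussian matrix at each layer [9]. For iterated deletion of low-degree vertices, the analyses in [10, 11] concern the retention of a planted clique. We know of no published result that determines the overlap between two runs of an iterative elimination method.

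The difficulty on graphs is that every round reuses the same edges, and every decision changes the features of all remaining vertices. The state evolution of [12] handles a reused Gaussian matrix for a fixed number of Lipschitz updates. Here the data are binary, the score is nonlinear, and the updates are discontinuous. They must be followed for order $\log n$ rounds, until the last common vertex disappears.

We determine the overlap in a high-dimensional example with a homogeneous background and $m\le n^{1/1000}$. For outputs of size $d\ge n^{1/3}$, somewhat larger than the signal, replacing one subject leaves $d^2/n$ common noise vertices on average, up to polylogarithmic factors. No procedure can have a smaller order of overlap. One-step screening keeps almost all $d$ vertices when $m\gg\log^2 n$, so the loss is caused by iteration.

## 2. Preliminaries

### 2.1. Setting and Notations

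Fix labels $Y_1,\dots,Y_m\in\{0,1\}$. Let $A_1,\dots,A_m$ be independent undirected graphs without loops on $V=[n]$. The edges of $A_i$ are independent, with probabilities $P_{Y_i}[u,v]$. There is a set $S$ of $p$ signal vertices such that
$$P_0[u,v]=P_1[u,v]=\pi\qquad\text{unless }u,v\in S .$$
The probabilities inside $S$ are arbitrary. Vertices outside $S$ are *noise vertices*.

The *second sample* replaces $A_m$ by an independent copy. Equivalently, the two samples are two leave-one-out folds of a cohort of size $m+1$, where the omitted subjects have the same label. Primes denote quantities computed from the second sample.

### 2.2. Distance Correlation

For $u\in U\subseteq V$, let $E$ be the $m\times m$ matrix of Euclidean distances between the rows $A_i(U)[u,\cdot]$ of the induced subgraphs. Let $H=I-\mathbf 1\mathbf 1^\top/m$, and let $y$ be the centered label vector scaled to unit length. For binary labels, the sample distance correlation in the convention of [1] is
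$$Dcor_U(u)=\frac{-y^\top Ey}{\|HEH\|_F},$$
with $0/0=0$. It is unchanged when the coordinates of the row are permuted.

## 3. Main Method

Fix $\delta\in(0,1)$, and put $N_0=n$ and $N_{k+1}=\lfloor(1-\delta)N_k\rfloor$. Iterative screening starts from $U_0=V$ and lets $U_{k+1}$ consist of the $N_{k+1}$ vertices of $U_k$ with the largest $Dcor_{U_k}$. This is the loop in Algorithm 1 of [1], with ties broken by vertex index. We run it on both samples and study
$$\Omega_k=|(U_k\cap U_k')\setminus S| .$$

The analysis rests on a symmetry. Suppose two noise vertices $u,w$ are still present in both runs. For a third vertex $x$, exchange the data on the edges $ux$ and $wx$. This preserves the distribution of the data, and it only permutes the row of $x$. Hence no score computed so far changes, except those of $u$ and $w$. Resampling a pair of rows is a familiar device for random regular graphs; see [13].

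The proof has three steps.

1. The symmetry yields an approximate Stein identity for the scores in $U_i\cap U'_k$. This keeps the scores near the thresholds without letting them accumulate there.
2. A square-root amplification of the kind seen in [9] separates the runs. After $O(\log\log n)$ rounds, the first run retains only a small fraction of every $U_k'$.
3. The later rounds of the first run then use edges that have almost no weight in the second. The vertices selected by those rounds gain almost no advantage in the second run.

## 4. Theoretical Properties

We let $n\to\infty$ under the following assumptions:

- $\delta$ and $\pi$ are fixed in $(0,1)$.
- Each class contains at least $m/3$ subjects.
- $m_0\le m\le n^{1/1000}$, where $m_0$ is a sufficiently large constant.
- $p\le\sqrt n$.

Let $K$ be the last round with $N_K\ge\max\{n^{1/3},\,p\log^{40}n\}$. Below, $B$ is a sufficiently large constant depending only on $\delta$ and $\pi$.

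The first result says that iterative screening attains the smallest possible overlap, up to a polylogarithmic factor.

**Theorem 1.** *For large $n$, every $k\le K$, and $d=N_k$,*
$$\frac{(d-p)^2}{n}\le \mathbb E\,\Omega_k\le\frac{d^2}{n}\log^Bn .$$
*The lower bound holds for every rule that selects $d$ vertices from a sample.*

The law also holds with high probability, and it gives a threshold at the birthday scale.

**Theorem 2.** *The following statements hold with probability tending to one.*

*(i) For every $k$ with $N_k\ge\sqrt n\log^Bn$,*
$$\frac{N_k^2}{n\log^Bn}\le\Omega_k\le\frac{N_k^2}{n}\log^Bn .$$

*(ii) If $p\le\sqrt n/\log^{3B}n$, then $U_k\cap U'_l\subseteq S$ whenever $N_k,N_l\le\sqrt n/\log^Bn$.*

Part (ii) applies to any stopping rule that returns sets this small, even if the two runs stop at different rounds. Whenever both such outputs contain $S$, their intersection is exactly $S$.

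Finally, conventional screening behaves in the opposite way on the same data.

**Theorem 3.** *Let $\hat S$ consist of the $d$ vertices with the largest $Dcor_V$. If $n^{1/3}\le d\le n/4$, $p=o(d)$, and $m/\log^2n\to\infty$, then $|(\hat S\cap\hat S')\setminus S|/d\to1$ in probability.*

For example, take $p$ fixed, $m\approx\log^3n$, and $d\approx n^{0.4}$. The two conventional outputs almost coincide, while the two iterative outputs share no noise vertex. All proofs are in the appendix.

## 5. Conclusion

In this example, the inclusion guarantee for iterative screening cannot be extended to reproducibility of the selected set. Replacing one subject reduces the overlap of the false discoveries to nearly that of independent random selections.

The results are asymptotic, and the exponents have not been optimized. We have not treated larger $m$, heterogeneous backgrounds, or $\delta\to0$. Nor have we determined which round is chosen by the stopping rule of [1].

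# APPENDIX

## A.1. Technical Preliminaries

Positive constants $c,C$ depend only on $\delta,\pi$, and $n$ is large. Put
$$\gamma=1/1000,\qquad\lambda=n^{-1/100}.$$
We have $K=O(\log n)$ and $n^{1/3}\le N_K\le n^{2/3}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2n}$. Union bounds over polynomially many such events are used without comment.

Fix a smooth nonincreasing function $\varphi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $Z$ be standard normal.

### A.1.1. Cited Results

**(F1)** [14] A sum of independent centered vectors in $\mathbb R^q$, each of norm at most $\tau$, can be coupled with a centered Gaussian of the same covariance so that their distance exceeds a given $t$ with probability at most $Cq^{5/2}\exp(-ct/(q^{5/2}\tau))$.

**(F2)** [15, 16] Marginals of log-concave functions are log-concave. Reweighting a Gaussian law by a log-concave function does not increase the variance of any linear functional.

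**(F3)** [17] A symmetric $q\times q$ matrix with independent centered upper entries bounded by $1$ has norm at most $C(\sqrt q+t)$ with probability at least $1-4e^{-t^2}$.

**(F4)** [18] For Lipschitz $\psi$, the function
$$g(x)=e^{x^2/2}\int_{-\infty}^x(\psi(t)-\mathbb E\psi(Z))e^{-t^2/2}dt$$
solves $g'-xg=\psi-\mathbb E\psi(Z)$, and $g,g',g''$ are bounded. The formula shows that $g\ge0$ if $\psi$ is nonincreasing.

### A.1.2. Distance Correlation

Linear expansions of distance correlation in high dimension are known [19]. We need a deterministic version.

For an edge $e$, write $\xi=(A_1[e],\dots,A_m[e])$. Let $\sigma_0=2\pi(1-\pi)$ and $Q=yy^\top-H/(m-1)$. Let $\Xi_e$ be the matrix with zero diagonal and off-diagonal entries $(\xi_i-\xi_j)^2/\sigma_0-1$. Put $W_e=\xi^\top Q\xi/\sigma$, where $\sigma^2$ is the variance of $\xi^\top Q\xi$ for i.i.d. Bernoulli$(\pi)$ coordinates. Both quantities are zero on loops.

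**Lemma 1.** *On edges not inside $S$, the variables $W_e,W'_e$ have mean zero, variance one, absolute value at most $Cm$, and correlation $\rho\ge0$ with $1-\rho\asymp1/m$.*

*For each $N\ge n^{1/3}$ there is an increasing affine rescaling $z_U$ of $Dcor_U$, the same for all $|U|=N$, with the following property. If every entry of $\sum_{x\in U}\Xi_{ux}$ has absolute value at most $3n^{4\gamma}\sqrt N$, then*
$$\Big|z_U(u)-N^{-1/2}\sum_{x\in U}W_{ux}\Big|\le n^{-1/7}.$$

*Proof.* We have $Q\mathbf 1=0$, $\operatorname{tr}Q=0$, and $|Q_{ij}|\le C/m$. For $i\ne j$ and $m\ge m_0$, also $|Q_{ij}|\ge c/m$. With $\bar\xi=\xi-\pi\mathbf 1$,
$$\xi^\top Q\xi=2\sum_{i<j}Q_{ij}\bar\xi_i\bar\xi_j+\sum_iQ_{ii}(\bar\xi_i^2-\mathbb E\bar\xi_i^2).$$
The terms are orthogonal, so $\sigma\asymp1$. The share of the variance carried by terms involving $\bar\xi_m$ equals $1-\rho$ and has order $1/m$.

Let $h=(N-1)^{-1}\sum_{x\in U}\Xi_{ux}$, with largest absolute entry $\|h\|_\infty$. Up to a common factor, $E_{ij}=\sqrt{1+h_{ij}}$ for $i\ne j$. Taylor expansion gives
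$$-y^\top Ey=1-\tfrac12y^\top hy+O(m\|h\|_\infty^2),$$
$$\frac{\|HEH\|_F}{\sqrt{m-1}}=1-\frac{\operatorname{tr}(Hh)}{2(m-1)}+O(m\|h\|_\infty^2).$$
Thus $\sqrt{m-1}\,Dcor_U(u)=1-\frac12\langle Q,h\rangle+O(m\|h\|_\infty^2)$. Since $-\frac12\langle Q,\Xi_e\rangle=\sigma W_e/\sigma_0$, rescaling leaves an error of $O(m\sqrt N\|h\|_\infty^2)=O(n^{9\gamma-1/6})$. ∎

From now on, *score* means $z_U$.

### A.1.3. Cells and Swaps

A *stage* is a round of either run. Round $l$ of the second run is written $l'$, with $U_{l'}=U'_l$ and $N_{l'}=N_l$. Formulas for such a stage use $W'$ in place of $W$.

The *pivot* of stage $j$ is the highest-ranked vertex discarded there. Its score is $\theta_j$. For $u\in U_j$, define the linear score and the margin by
$$\ell_j(u)=N_j^{-1/2}\sum_{x\in U_j}W_{ux},\qquad X_j(u)=\ell_j(u)-\theta_j .$$

For $i,k\le K$, we use the following terms.

- The stages are $\mathcal J=\{0,\dots,i\}\cup\{0',\dots,k'\}$. The *past* stages are $\mathcal J^-=\mathcal J\setminus\{i,k'\}$.
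- The *history* lists the sets $U_j$ for $j\in\mathcal J$ and the pivots of the past stages.
- The *cell* is $\Gamma=\Gamma_{ik}=(U_i\cap U'_k)\setminus S$.
- $\nu=\nu_{ik}$ is the law of $X(u)\in\mathbb R^{\mathcal J}$ for $u$ uniform in $\Gamma$.
- $(i,k)$ is *full* if $|\Gamma_{i_1k_1}|\ge n^{-\gamma}N_{k_1}$ for all $i_1\le i$ and $k_1\le k$.

For $j,l\in\mathcal J$, let $\Sigma_{jl}=|U_j\cap U_l|/\sqrt{N_jN_l}$, multiplied by $\rho$ if the stages belong to different runs. This is a covariance matrix with unit diagonal and nonnegative entries. Its row sums are at most $C$, because the sizes $N_j$ decrease geometrically.

For distinct $u,w\in\Gamma$, put $\Delta_x=(W_{ux}-W_{wx})/2$ for $x\ne u,w$, and $\Delta_u=\Delta_w=0$. Then
$$X(u)=M+D,\qquad X(w)=M-D,\qquad D_j=N_j^{-1/2}\sum_{x\in U_j}\Delta_x,$$
where $M$ is the midpoint of the two margin vectors.

The *swap at* $x\ne u,w$ exchanges the data on $ux$ and $wx$ in all $m+1$ graphs. It preserves the law of the data and changes the signs of $\Delta_x,\Delta'_x$. On every set containing $u$ and $w$, it preserves the scores and linear scores of all other vertices, as well as the sum of the two linear scores of $u,w$.

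**Lemma 2.** *W.o.p. the following hold for every full $(i,k)$, all distinct $u,w\in\Gamma_{ik}$, and every $I=U_{i_1}\cap U'_{k_1}$ with $i_1\le i$, $k_1\le k$:*
$$\Big\|\sum_{x\in I}\Xi_{ux}\Big\|_\infty,\ \Big\|\sum_{x\in I}\Xi_{wx}\Big\|_\infty\le n^{4\gamma}\sqrt{|I|},\tag{1}$$
$$\Big|\sum_{x\in I}\Delta_x^2-\frac{|I|}2\Big|,\ \Big|\sum_{x\in I}\Delta_x\Delta'_x-\frac{\rho|I|}2\Big|\le n^{4\gamma}\sqrt{|I|},\tag{2}$$
$$\Big|\sum_{x\in I}\Delta_x\Big|\le\sqrt{|I|}\log n.\tag{3}$$
*They also hold with $\Xi',\Delta'$ in the roles of $\Xi,\Delta$. Consequently, for $u\in\Gamma_{ik}$ and $j\in\mathcal J$, the score is within $n^{-1/7}$ of $\ell_j(u)$, and $|X_j(u)|\le3\log n$.*

*Proof.* Fix $u,w$ and an orbit of their swaps. All configurations in the orbit with $u,w\in I$ have the same $I$. Indeed, by induction, each round retains $u,w$ and the same top-ranked other vertices. Hoeffding's inequality for the independent swap signs therefore gives, w.o.p.,
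$$\Big|\sum_{x\in I\setminus\{u,w\}}c_x(h_{ux}-h_{wx})\Big|\le\log n\,\Big(\sum_{x\in I\setminus\{u,w\}}c_x^2(h_{ux}-h_{wx})^2\Big)^{1/2}\tag{4}$$
whenever $u,w\in I\setminus S$. Here $h$ is an entry of $\Xi$ or $\Xi'$, or one of $W$, $W'$, $W^2-1$, $W'^2-1$, $WW'-\rho$. The weights are $c_x=1$, $W_{vx}$ or $W'_{vx}$, for a third vertex $v$.

Set $h$ to zero on loops and inside $S$. By (F3) and a union bound, w.o.p. its submatrix on every set $I$ has norm at most $Cm^2\sqrt{|I|}\log n$. Hence the average of $\sum_{x\in I}c_xh_{ux}$ over noise vertices $u\in I\setminus\{v\}$ has absolute value at most
$$Cm^3|I|\,|I\setminus S|^{-1/2}\log n=o(n^{4\gamma}\sqrt{|I|}),$$
by fullness. By (4), each individual sum satisfies a bound of the same order.

This proves (1), and expanding the products proves (2). Then (3) follows from (2) and (4). For the last assertion, use Lemma 1 and (3), noting that each threshold lies between the scores of two noise vertices. ∎

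To *resample* $u,w$ at a set $T$, swap independently with probability $1/2$ at every $x\in T\setminus\{u,w\}$, and condition on the event $\mathcal A$ that both vertices still outrank every past pivot. This is exactly the event that the history is unchanged. Resampling therefore preserves the conditional law of the data given the history.

Call the pair *tame for $T$* if some choice of swaps in $T$ makes its two rows satisfy (1)–(3), in both samples, on the sets of the history. Resampling at $T$ does not change this property.

**Lemma 3.** *Fix $(i,k)$, an integer $r$, and vertices $v,v'$. Take either $T=V$ and $\Gamma^\circ=\Gamma$, or $T=V\setminus U_i$ and $\Gamma^\circ=\Gamma\cap U_\kappa$ for a fixed $\kappa\ge i$.*

*Let $F(u,w)\in[-1,1]$ depend on the history, the past thresholds, the current scores of $v,v'$, and the rows of $u,w$. Suppose that, for distinct $u,w\notin\{v,v'\}$, it has nonpositive mean under resampling at $T\setminus T_0$ for every $T_0\subseteq\Gamma$ with $|T_0|\le2r$. Then w.o.p., if $\Gamma^\circ$ is nonempty, the average of $F$ over $\Gamma^\circ\times\Gamma$ is at most*
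$$C\big(r^{-1/2}\log n+r/|\Gamma^\circ|\big).$$

*Proof.* Draw $r$ independent uniform pairs from $\Gamma^\circ\times\Gamma$, and let $T_0$ be the set of vertices drawn. Keep a pair if its vertices are distinct, occur in no other pair, and avoid $v,v'$. Each pair is lost with probability at most $Cr/|\Gamma^\circ|$.

Swaps of one kept pair at $T\setminus T_0$ do not touch the rows of the others. They also preserve $\Gamma^\circ$ when they preserve the history, since $U_\kappa$ is determined by the edges inside $U_i$. Condition on the history, the draw, and the orbit of all these swaps. The kept pairs are then independently resampled.

The sum $L$ of their values of $F$ thus satisfies $\mathbb Ee^{tL}\le e^{rt^2/2}$ for $t\ge0$. By Jensen's inequality, so does $\mathbb E[L\mid\text{data}]$. Markov's inequality bounds the latter by $2\sqrt r\log n$ w.o.p. ∎

### A.1.4. Gaussian Approximation

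**Lemma 4.** *Let $G$ have dimension $O(\log n)$. Suppose its law is a centered Gaussian law with variances at most one, reweighted by $e^{\beta G_{j_0}}$, where $j_0\in\mathcal J^-$ and $|\beta|\le C\log n$. Suppose $u_0\le M_j\le3\log n$ for $j\in\mathcal J^-$, and $1/n\le\eta\le u_0/\log^3n$. Put*
$$\mathcal B_t=\{|G_j|\le M_j+t\text{ for all }j\in\mathcal J^-\}.$$
*If $\mathcal B_{-2\eta}\subseteq\mathcal A\subseteq\mathcal B_{2\eta}$ outside an event of probability $e^{-\log^3n}$, then $\mathcal A$ and $\mathcal B_0$ have probability at least $e^{-C\log^2n}$. The two conditional measures differ by at most $C(\eta/u_0)\log^2n$ in total variation.*

*Proof.* Let $\psi(s)$ be the probability that $|G_j|\le sM_j$ for all past $j$, and let $q$ be the rank of $G$. A centered Gaussian density decreases along rays. A change of scale therefore gives, for $s'\ge s$,
$$\psi(s')/\psi(s)\le(s'/s)^q\exp\{3|\beta|(s'-s)\log n\}.$$
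For $\beta=0$, the choice $s=1/2$, $s'=3u_0^{-1}\log n$ gives $\psi(1/2)\ge e^{-C\log^2n}$. Reweighting changes this by a factor of at most $e^{C\log^2n}$. Now apply the display with $s,s'=1\mp2\eta/u_0$. ∎

For $M\in\mathbb R^{\mathcal J}$ with positive past coordinates, let $\mathbb P_M$ be the law of $G\sim N(0,\Sigma/2)$ conditioned on $\mathcal B_0$. By (F2), each $G_j$ then has a symmetric log-concave density with variance at most $1/2$.

A *test* is a function $F(x,x^*)$ on $\mathbb R^{\mathcal J}\times\mathbb R^{\mathcal J}$, possibly depending on $\Sigma$. On the cube of radius $\log^3n$, it must be bounded by one and $\lambda^{-2}$-Lipschitz in the supremum norm. Everywhere, it must be bounded by $n(1+\|x\|+\|x^*\|)^2$.

**Lemma 5.** *For any fixed list of polynomially many tests, w.o.p. the following holds. If $(i,k)$ is full and $\mathbb E_MF(M+G,M-G)\le0$ for all $M$, then*
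$$(\nu\otimes\nu)(F)\le\lambda^2+\nu\Big(\min_{j\in\mathcal J^-}X_j<3\lambda\Big)^2.\tag{5}$$

*Proof.* Take $r=\lfloor n^{1/10}\rfloor$. Use the scores of fixed vertices $v,v'$ as the two current thresholds. A union bound then covers the actual pivots.

Consider a pair that is tame for $V$, with $\|M\|_\infty\le3\log n$ and $M_j\ge\lambda$ at past stages. Swap at random at all but $2r$ vertices, at first without conditioning.

The omitted vertices contribute $O(rmn^{-1/6})=o(\lambda^5)$ to each $D_j$. By (2), the covariance of the remaining sum is within $n^{-1/7}$ of $\Sigma/2$ entrywise. Apply (F1), followed by the inequality $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$. This couples $D$ with $G\sim N(0,\Sigma/2)$ so that $\|D-G\|_\infty\le\lambda^5$, except with probability $e^{-c\log^4n}$. By (1) and Hoeffding's inequality, Lemma 1 applies to both swapped rows outside a smaller event.

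Lemma 4 now applies with $\eta=\lambda^5$, $u_0=\lambda$, and $\beta=0$. Values outside the cube contribute negligibly, so $F$ has mean at most $C\lambda^3$ under resampling. Apply Lemma 3 to $(F-C\lambda^3)/2$ on these pairs, and to zero on the others.

By Lemma 2, any other pair of distinct vertices has $M_j<\lambda$ at some past stage. Past margins are at least $-n^{-1/7}$, so both margins there are below $3\lambda$. This accounts for the last term of (5). ∎

## A.2. Theorem Proof

### A.2.1. Proof of Theorem 1

For the lower bound, the outputs $\hat S,\hat S'$ of any rule are i.i.d. given $A_1,\dots,A_{m-1}$. By Cauchy–Schwarz,
$$\mathbb E|(\hat S\cap\hat S')\setminus S|=\mathbb E\sum_{u\notin S}\mathbb P(u\in\hat S\mid A_1,\dots,A_{m-1})^2\ge\frac{(d-p)^2}{n}.$$

For the upper bound, put $b=\lceil B_0\log\log n\rceil$ and $a=2b$. The constant $B_0$ is chosen below, and $c,C,c_1$ do not depend on it. Three lemmas carry out the steps of Section 3.

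**Lemma 6.** *W.o.p. every $(i,k)$ with $i\le a$, $k\le K$ is full, and the right side of (5) is at most $\lambda^2\log^5n$. Moreover, for $j\in\mathcal J$ and $t\ge\lambda$:*

*(a) $\nu(X_j\ge1)\ge c_1$.*

*(b) $\nu(|X_j|)\le C$.*

*(c) $\nu(|X_j|\le t)\le C(t+\lambda\log n)$.*

*(d) If $k=0$ and $j=i$, or $i=0$ and $j=k'$, then $X_j$ has mass at least $ct$ in each of $[t,2t]$ and $[-2t,-t]$, for $t\le1$.*

*In particular, $|\Gamma_{ik}|\ge c_1^iN_k/2$.*

*Proof.* We induct on $i+k$, on the events of Lemmas 2 and 5. Taking $t$ on a grid of mesh $\lambda/10$ keeps the number of tests polynomial.

We have $|\Gamma_{0k}|\ge N_k/2$. Part (a) at earlier cells gives the size bound and hence fullness. Parts (a) and (c) at a preceding cell give
$$\nu\Big(\min_{j\in\mathcal J^-}X_j<3\lambda\Big)\le C\lambda\log^2n.$$
This bounds the right side of (5). The inherited constants affect only errors that tend to zero, so they do not deteriorate during the induction.

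The test $((x_j-x^*_j)^2-2)/\log^7n$ shows that $\operatorname{Var}_\nu X_j\le2$. In the situation of (d), constant fractions of the cell are retained and discarded. Thus (b) already holds in that situation.

*A Stein identity.* Let
$$f(x)=\prod_{l\in\mathcal J^-}(1-\varphi(x_l/\lambda)),\qquad T_j(h)=\nu(X_jh)-\sum_l\Sigma_{jl}\,\nu(\partial_lh).$$
The function $f$ is nondecreasing in every coordinate, and $\nu(f)=1-O(\lambda\log^2 n)$. Define $\mu_j=T_j(f)/\nu(f)$.

Take $h=g(x_{j_0})f$, where $|g|\le C$, $|g'|\le C/\lambda$, and $|g''|\le C/\lambda^2$. The product $h(M+G)f(M-G)$ and its gradient vanish outside $\mathcal B_0$. By Gaussian integration by parts,
$$(x_j-x^*_j)h(x)f(x^*)-\sum_l\Sigma_{jl}\{\partial_lh(x)f(x^*)-h(x)\partial_lf(x^*)\}$$
has mean zero under $\mathbb P_M$ at $(x,x^*)=(M+G,M-G)$. Multiplied by $\pm c\lambda$, it is a test. Hence
$$T_j(h)=\mu_j\nu(h)+O(\lambda\log^6n).\tag{6}$$

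*The numbers $\mu_j$ are bounded.* When we pass from a cell to the next cell in either run, one current stage $j_0$ becomes past. The new cutoff is $f^+=(1-\varphi(x_{j_0}/\lambda))f$. It vanishes on the discarded vertices and does not involve the new coordinate. Thus $T_j(f^+)/\nu(f^+)$ is the same in both cells for every old stage $j$.

In the earlier cell, $\nu(f^+)\ge c_1/2$. By (6), each step changes $\mu_j$ by $O(\lambda\log^6n)$. After $O(\log n)$ steps, $\mu_j$ is still within $o(1)$ of its value $\mu_j^*$ in the cell $U_j\setminus S$.

In that cell, let $j-1$ denote the preceding stage of the same run, and put $\alpha=\sqrt{N_j/N_{j-1}}\le\sqrt{1-\delta}$. Then $\Sigma_{jl}=\alpha\Sigma_{j-1,l}$ for every past $l$. The derivative terms cancel, giving
$$\mu_j-\alpha\mu_{j-1}=\frac{\nu((X_j-\alpha X_{j-1})f)}{\nu(f)}=O(1).$$
Here we used the case of (b) already proved, in this cell and the preceding one. It follows that $|\mu_j^*|\le\sqrt{1-\delta}\,|\mu^*_{j-1}|+C$. The initial values are bounded by the same case of (b). Hence $|\mu_j|\le C_0$ for every $j\in\mathcal J$.

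*Part (a).* Take $j_0=j$ and $g\ge0$ in (6). Since $\Sigma_{jl}\ge0$ and $\partial_lf\ge0$,
$$\nu(g'(X_j)f)\le\nu((X_j+C_0)g(X_j)f)+o(1).\tag{7}$$
By (F4), we may choose $g\ge0$ with $g'-(x+C_0)g=\varphi-\mathbb E\varphi(Z-C_0)$. Then $\nu(\varphi(X_j))\le\mathbb E\varphi(Z-C_0)+o(1)$. This proves (a) with $c_1=\frac12\mathbb P(Z>C_0+2)$.

*Part (b).* At a past stage, $G_j$ is symmetric and unimodal on $[-M_j,M_j]$, so $\mathbb P_M(M_j+G_j\le2t)\le2t/M_j$. Also, $M_j-G_j>1/2$ requires $M_j>1/4$. For $t\le1/8$, the test
$$\varphi(x_j/t)(1-\varphi(2x^*_j))-8t$$
therefore has nonpositive mean. With (a), this gives
$$\nu(X_j\le t)\le Ct\qquad(j\in\mathcal J^-,\ t\ge\lambda).\tag{8}$$
Consequently $\nu(\partial_lf)\le C$ and $\nu(f<1)\le C\lambda\log n$. The definition of $\mu_j$ and the bounded row sums of $\Sigma$ give $|\nu(X_jf)|\le C$. Together with $|X_j|\le3\log n$ and the variance bound, this proves (b).

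*Part (c).* In (7), take $g$ increasing from $0$ to $1$, with $g'\ge c/t$ on $[-t,t]$. Then use (b) and the bound on $\nu(f<1)$.

*Part (d).* Here $G_j$ equals $\alpha G_{j-1}$ plus an independent normal variable with variance between $\delta/2$ and $1/2$, also under $\mathbb P_M$. At the initial stage the first term is absent. The density of $G_j$ is therefore bounded below on every fixed bounded interval. By (b), at least half of the pairs have $|M_j|\le C$. Apply (5) to $ct\,\varphi(|x_j+x_j^*|/(2C))-g(x_j)$, where $g$ is a tent function of height one inside the required interval. ∎

**Lemma 7.** *If $B_0$ is large enough, then w.o.p.*
$$|U_b\cap U'_k|\le2N_k\log^{-40}n\qquad\text{for all }k\le K.\tag{9}$$

*Proof.* Put $P'_l=U'_l\setminus U'_{l+1}$ and
$$R_i=\sum_{l<K}\min\{|P'_l\cap U_i|,\ |P'_l\cap(U_{i-1}\setminus U_i)|\}.$$
Let $v_0=(1-\rho^2)/2$ and $v_i=R_i/(4N_i)$ for $i\ge1$.

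*Conditional variance.* In every cell $(i,k)$, the variance of $G_i$ given the other coordinates is at least $v_i$. To see this, realize the unconditioned $G$ as normalized sums over the sets $U_j$ of i.i.d. Gaussian pairs $(g_x,g'_x)$, with variances $1/2$ and correlation $\rho$. The case $i=0$ is immediate.

For $i\ge1$, form $R_i$ disjoint couples $(x,x^*)$, with $x\in U_i$ and $x^*\in U_{i-1}\setminus U_i$ in the same $P'_l$. The sum of $g_x-g_{x^*}$ over the couples is independent of the other coordinates. Its variance is $R_i$, and its covariance with $G_i$ is $R_i/(2\sqrt{N_i})$. This proves the bound. Since $\mathcal B_0$ does not involve $G_i$, its conditional law is the same normal law under $\mathbb P_M$.

*Amplification.* We claim that, for $i<a$ and $n^{-\gamma}\le s\le1$,
$$v_i\ge s^2\quad\Longrightarrow\quad v_{i+1}\ge c_2s.\tag{10}$$
Let $\omega(x)=\min\{1,x_+/s\}$. For every $\epsilon>0$ and every normal variable $\zeta$ with variance at least $s^2$,
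$$\mathbb E\varphi(|\zeta|/s)\le C_\epsilon\min\{\mathbb E\omega(\zeta),\mathbb E\omega(-\zeta)\}+\epsilon\,\mathbb Ee^{-|\zeta|/s}.$$
For variance exactly $s^2$, the last term suffices when $|\mathbb E\zeta|/s$ is large, and the minimum is bounded below otherwise. Larger variances follow by mixing over the mean.

Apply this in the cell $(i,l)$ to $\zeta=M_i+G_i$, given the other coordinates. The minimum is at most the conditional mean of $\omega(|G_i|-|M_i|)$. That function vanishes unless the two margins $M_i\pm G_i$ have opposite signs.

Multiply the inequality by the weight $\min\{1,(-X_{l'})_+/\lambda\}$ of each of the two vertices, and apply (5). By Lemma 6(c), at a cost of $O(\lambda\log n)$ we may replace the weights by membership in $Q_l=\Gamma_{il}\setminus U'_{l+1}$, and the sign of $X_i$ by membership in $U_{i+1}$. Multiplying by $|\Gamma_{il}|^2/|Q_l|$ gives
$$\begin{aligned}\#\{u\in Q_l:|X_i(u)|\le s\}\le{}&2C_\epsilon\min\{|Q_l\cap U_{i+1}|,|Q_l\setminus U_{i+1}|\}\\&+\epsilon\sum_{u\in Q_l}e^{-|X_i(u)|/s}+C_\epsilon N_i\sqrt{\lambda\log n}.\end{aligned}$$
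Here we may assume $|Q_l|\ge N_i\sqrt{\lambda\log n}$, since otherwise the inequality is trivial.

The sets $Q_l$, $l<K$, partition $U_i\setminus(S\cup U'_K)$. Sum over $l$ and use Lemma 6(c,d) in the cell $(i,0)$:
$$csN_i\le2C_\epsilon R_{i+1}+C\epsilon sN_i+o(n^{-\gamma}N_i).$$
A small fixed $\epsilon$ proves (10), and we may take $c_2\le1$.

Start from $s_0=n^{-\gamma}$, for which $v_0\ge s_0^2$, and set $s_{i+1}=\sqrt{c_2s_i}$. Then $s_i=c_2(s_0/c_2)^{2^{-i}}$. Thus $v_i\ge c$ for $\log_2\log n\le i\le a$.

*Dilution.* For these $i$, symmetry and the conditional variance bound give $\mathbb P_M(M_i+G_i\le-2)\ge c$ whenever $|M_i|\le2C$. By Lemma 6(b), at least half of the pairs have $|M_i|\le C$. The test
$$c\,\varphi(|x_i+x_i^*|/(2C))-\varphi(x_i+3)$$
then gives $\nu_{ik}(X_i\le-1)\ge c$, with a smaller $c$. Hence $|\Gamma_{i+1,k}|\le(1-c)|\Gamma_{ik}|$.

For large $B_0$, this yields $|\Gamma_{bk}|\le N_k\log^{-40}n$. Adding the $p$ signal vertices proves (9). ∎

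Increase $B_0$ so that $(1-\delta)^{b/2}\le\log^{-40}n$. Put $\eta=\log^{-16}n$ and $\varepsilon=\log^{-5}n$.

Call a pair of distinct vertices in $\Gamma_{ak}$ *good* if it is tame for $V\setminus U_a$, its past midpoints lie in $[\log^{-8}n,\,3\log n]$, and (9) holds through round $k$. Resampling at $V\setminus U_a$ preserves this property. By Lemmas 2, 6(c) and 7, w.o.p. every $u\in\Gamma_{ak}$ forms a good pair with all but an $\varepsilon$ fraction of $\Gamma_{ak}$. Indeed, it suffices that all past margins of its partner exceed $3\log^{-8}n$.

**Lemma 8.** *When a good pair $u,w$ is resampled at $V\setminus U_a$, every real $\theta$ satisfies*
$$\mathbb P(\ell_{k'}(u)\ge\theta)\le\mathbb P(\ell_{k'}(w)\ge\theta-2\eta)+\varepsilon .$$
*The same holds with $u,w$ exchanged.*

*Proof.* The value $D_a=y_0$ is fixed, and $|y_0|\le\log n$ by (3). Before conditioning on $\mathcal A$, the coordinates have the following structure.

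- For $b\le j<a$, we have $D_j=\alpha_jD_{j+1}+\zeta_j$, where $\alpha_j=\sqrt{N_{j+1}/N_j}$. The $\zeta_j$ are independent centered sums with variances $\tau_j^2\in[\delta/3,1]$, by (2).
- For $j<b$, we have $D_j=\sqrt{N_b/N_j}\,D_b+\tilde D_j$, where $\tilde D_j$ uses only vertices outside $U_b$.
- At a stage $l'$, let $\tilde D_{l'}$ be the part of $D_{l'}$ from outside $U_b$. Then $|D_{l'}-\tilde D_{l'}|\le\eta/2$, except with probability $e^{-c\log^8n}$.

For the last statement, the fixed contribution from $U_a$ is at most $2\log^{-19}n$, by (3) and (9). The squared coefficients from $U_b\setminus U_a$ sum to at most $2\log^{-40}n$, by (2) and (9), so Hoeffding's inequality applies.

Using (F1), replace the $\zeta_j$ and the vector $\tilde D$ by independent Gaussians with the same covariances. Omit the contributions of $U_b$ to the second run. This produces a Gaussian vector $G$, indexed by $\mathcal J\setminus\{a\}$, within $\eta$ of $D$ outside an event of probability $e^{-c\log^4n}$. By (1) and Hoeffding's inequality, Lemma 1 again applies to both rows.

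The law of $G$ is its law for $y_0=0$, reweighted by $\exp(\alpha_{a-1}y_0G_{a-1}/\tau_{a-1}^2)$. Lemma 4 with $u_0=\log^{-8}n$ therefore lets us replace conditioning on $\mathcal A$ by conditioning on $\mathcal B_0$, at a cost of $C\log^{-6}n$. Call the resulting law $\mathbb Q_{y_0}$.

Under $\mathbb Q_{y_0}$, the sequence $y_0,G_{a-1},\dots,G_b$ is a Markov chain. Its transition density from $x$ to $z$ at index $j$ is proportional to
$$\exp\{-(z-\alpha_jx)^2/(2\tau_j^2)\}\,h_j(z),$$
where $h_j(z)$ is the probability of meeting the remaining constraints. The function $h_j$ does not depend on $y_0$ and is log-concave by (F2).

This transition is stochastically increasing in $x$. Its variance is at most $\tau_j^2$, by (F2), so the derivative of its mean in $x$ is at most $\alpha_j$. Under the monotone coupling, each step therefore contracts expected distance by a factor $\sqrt{1-\delta}$. Also, the derivative of the transition density in $x$ has $L^1$ norm at most $\alpha_j/\tau_j\le C$.

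It follows that the laws of $G_b$ under $\mathbb Q_{y_0}$ and $\mathbb Q_{-y_0}$ differ in total variation by at most $C(1-\delta)^{b/2}\log n$. The same holds for $G_{k'}$, whose law given $G_b$ does not depend on $y_0$.

Since $\mathcal B_0$ is symmetric, $\mathbb Q_{-y_0}$ is the image of $\mathbb Q_{y_0}$ under negation. Thus $G_{k'}$ and $-G_{k'}$ have laws within $o(\varepsilon)$ of each other. The two linear scores are a fixed midpoint plus and minus $D_{k'}$, which proves the lemma. ∎

We now finish the proof. Fix the final round $\kappa\le K$, and let $d=N_\kappa$. Since $n/N_a$ is polylogarithmic, the upper bound is trivial for $\kappa\le a$. For $\kappa>a$, define
$$\phi_k=\frac{|U_\kappa\cap\Gamma_{ak}|}{|\Gamma_{ak}|},\qquad q_k=\frac{|\Gamma_{a,k+1}|}{|\Gamma_{ak}|},$$
with $0/0=0$. We show that $\mathbb E\phi_k$ barely increases with $k$.

For a pair $u,w\in\Gamma_{ak}$, let $\tilde\theta$ be the $N_{k+1}$-th largest score in $U'_k\setminus\{u,w\}$. Put
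$$\tilde q=\max\Big\{c_1,\ \frac{\#\{x\in\Gamma_{ak}\setminus\{u,w\}:\ell_{k'}(x)\ge\tilde\theta\}}{|\Gamma_{ak}|}\Big\}.$$
Resampling at $V\setminus U_a$ leaves $\tilde\theta$, $\tilde q$ and $U_\kappa$ unchanged. Sum over good pairs with $u\in U_\kappa$ to form
$$L_1=\frac1{|\Gamma_{ak}|^2}\sum\frac{\mathbf 1\{\ell_{k'}(u)\ge\tilde\theta-\eta\}}{\tilde q},\qquad L_2=\frac1{|\Gamma_{ak}|^2}\sum\frac{\mathbf 1\{\ell_{k'}(w)\ge\tilde\theta-3\eta\}+\varepsilon}{\tilde q}.$$
Both are bounded by a constant, and Lemma 8 gives $\mathbb EL_1\le\mathbb EL_2$.

W.o.p., Lemma 6(d) gives $|\tilde\theta-\theta_{k'}|\le3\lambda$, because the two values differ by at most two ranks. Parts (a) and (c) then give
$$q_k\ge c_1,\qquad\tilde q=q_k+O(\eta),\qquad\nu_{ak}(X_{k'}\ge-4\eta)\le q_k+C\eta .$$
Hence $L_1\ge(1-C\varepsilon)\phi_{k+1}$ and $L_2\le(1+C\varepsilon)\phi_k$ w.o.p. Therefore
$$\mathbb E\phi_{k+1}\le(1+C\varepsilon)\mathbb E\phi_k+n^{-10}.$$
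Since $K\varepsilon\to0$ and $\phi_0\le d/(N_a-p)$, we obtain $\mathbb E\phi_\kappa\le2d/N_a$. Finally, $\Omega_\kappa=\phi_\kappa|\Gamma_{a\kappa}|\le d\phi_\kappa$, so
$$\mathbb E\,\Omega_\kappa\le\frac{2d^2}{N_a}\le\frac{d^2}{n}\log^{B-2}n\tag{11}$$
for a sufficiently large $B$. ∎

### A.2.2. Proof of Theorem 2

Take $B\ge40$, so that all rounds in part (i) are at most $K$. The upper bound follows from (11), which also holds for $\kappa\le a$, by Markov's inequality and a union bound over $O(\log n)$ rounds.

For $\kappa\le a$, the lower bound follows from Lemma 6. For $\kappa>a$, keep the notation above. Apply Lemma 3 with $\Gamma^\circ=U_\kappa\cap\Gamma_{ak}$, $r=\lceil\log^{10}n\rceil$, and
$$F=\tfrac12\mathbf 1\{\text{good pair}\}\big(\mathbf 1\{X_{k'}(w)\ge3\eta\}-\mathbf 1\{X_{k'}(u)\ge\eta\}-\varepsilon\big).$$
Its hypothesis holds by Lemma 8. As before, a union bound covers the identity of the current pivot.

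Whenever $|\Gamma^\circ|\ge\log^{14}n$, it follows that the second run retains at least a fraction
$$\nu_{ak}(X_{k'}\ge3\eta)-C\log^{-4}n\ge q_k-C\log^{-4}n$$
of $\Gamma^\circ$. Thus $\phi_{k+1}\ge(1-C\log^{-4}n)\phi_k$.

As long as this inequality applies, $\phi_k\ge\phi_0/2\ge d/(3n)$. Lemma 6 then gives, for $k\le\kappa$,
$$|U_\kappa\cap\Gamma_{ak}|\ge\frac{c_1^a\,d^2}{6n}\ge\frac{d^2}{n\log^Bn},$$
provided $B$ is large enough. When $d\ge\sqrt n\log^Bn$, this exceeds $\log^{14}n$. The induction therefore continues to $k=\kappa$ and proves (i).

For (ii), let $\kappa$ be the first round with $N_\kappa\le\sqrt n/\log^Bn$. The assumption on $p$ ensures $\kappa\le K$. Theorem 1 gives $\mathbb P(\Omega_\kappa>0)\le\log^{-B}n$. All later sets are contained in $U_\kappa$ and $U'_\kappa$, respectively. ∎

### A.2.3. Proof of Theorem 3

By Lemma 1, $W_e-W'_e$ has variance $O(1/m)$ and absolute value $O(m)$. Bernstein's inequality gives, with probability tending to one,
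$$\max_{u\notin S}|\ell_0(u)-\ell_{0'}(u)|\le C\sqrt{\frac{\log n}{m}}+\frac{Cm\log n}{\sqrt n}.$$
By Lemma 2, both scores of every noise vertex are then within a deterministic $e_n=o(1/\sqrt{\log n})$ of $\ell_0(u)$.

Fix $\epsilon\in(0,1)$, and choose $t$ so that $n\,\mathbb P(Z\ge t)=(1-\epsilon)d$. Then $0\le t\le\sqrt{2\log n}$. Shifting $t$ by $o(1/\sqrt{\log n})$ changes this tail by a factor $1+o(1)$. By (F1), for $t'\in\{t,t-2e_n\}$,
$$\mathbb P(\ell_0(u)\ge t')=(1+o(1))\,\mathbb P(Z\ge t).$$

Two rows become independent when their common edge is removed, which changes each linear score by $O(m/\sqrt n)$. Their joint tail is therefore $(1+o(1))\mathbb P(Z\ge t)^2$. By Chebyshev's inequality, the number of noise vertices with $\ell_0\ge t'$ is $(1-\epsilon+o(1))d$ with probability tending to one.

In either sample, a noise vertex with $\ell_0\ge t$ can be outranked only by signal vertices or by noise vertices with $\ell_0\ge t-2e_n$. There are fewer than $d$ of these. Hence at least $(1-\epsilon-o(1))d$ noise vertices belong to both outputs. Letting $\epsilon\to0$ completes the proof. ∎
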